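\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\mbfr}{\mathbf{r}}
\newcommand{\mbfp}{\mathbf{p}}
\newcommand{\mbff}{\mathbf{f}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\poly}{\mathrm{poly}}

\title{Asymptotically Tight Support Bounds for Security Games with General Defending Requirements and No Resource Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a security game with general defending requirements, a defender divides a resource $R$ among $n$ targets, and a target is protected only if its share reaches its threshold. For the zero-sum game without resource sharing, Bai et al.\ (IJCAI 2022) construct a mixed strategy on $O(n^2)$ pure strategies that matches the fractional optimum for the reduced resource $R-\tmax$, where $\tmax$ is the largest threshold. This can be far from optimal unless $R\gg\tmax$. General results on matrix games come within $\epsilon\amax$ of the optimal loss, where $\amax$ is the largest target value, using $O(\epsilon^{-2}\log n)$ pure strategies.

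We prove that in this game $O(1/\epsilon)$ pure strategies suffice, for any number of targets and any thresholds. For every $d$, a deterministic algorithm with $n\cdot\poly(d,\log n)$ arithmetic operations finds a mixed strategy on at most $d$ pure strategies, each using resource at most $R$, whose loss exceeds that of the optimal mixed strategy by at most $50\amax/d$. The constant $50$ cannot be replaced by any number below $1$. If the $d$ pure strategies must be equally likely, we obtain the same bound up to a factor $O(\log d)$. With resource sharing, we show that no support bound independent of $n$ exists for $\epsilon<1/2$.
\end{abstract}

\section{Introduction}

Stackelberg security games describe a \emph{defender} who commits to an allocation of scarce resources and an \emph{attacker} who then chooses a target~\citep{KJT09,KCP10}. We consider the zero-sum game in which each of $n$ targets $u$ has a value $\alpha_u$ and a threshold $\theta_u$~\citep{LTW20,Bai22}. An attack on $u$ costs the defender $\alpha_u$ unless $u$ holds at least $\theta_u$ units of the total resource $R$. A single allocation is a \emph{pure strategy}, and a lottery over allocations is a \emph{mixed strategy}. The quality of a mixed strategy is its \emph{defending result}, the largest expected loss at any target. We write $\opt_m(R)$ for the best possible defending result.

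A second measure is the size of the \emph{support}, the number of allocations in the lottery. Each allocation is a plan that has to be prepared and rehearsed, so a large support makes a strategy hard to deploy~\citep{McC18}.

\citet{Bai22} proved that finding an optimal mixed strategy is \textsf{NP}-hard, and compared it with the optimum $\opt_f$ of a relaxation in which targets can be defended fractionally. Their main theorem concerns the \emph{isolated model}, where targets do not share resources. It states that
\begin{equation}\label{eq:bai}
\opt_m(R)\le \opt_f(R-\tmax),\qquad \tmax=\max_u\theta_u,
\end{equation}
and they attain the right-hand side with $O(n^2)$ pure strategies in $O(n^3\log n)$ time. The guarantee is close to optimal when $R\gg\tmax$. Otherwise it can be weak.

\begin{example}
Take three targets of value $9$ with thresholds $4$, $3$ and $2$, and let $R=7$. Any two targets can be defended together, but not all three. Leaving out a uniformly random target is optimal, so $\opt_m(7)=3$. The guarantee in~\eqref{eq:bai} is $\opt_f(3)=6$.
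\end{example}

To obtain a small support, Bai et al.\ proposed the \textsf{Patching} heuristic. In their experiments on the isolated model, $30$ pure strategies were nearly optimal even for hundreds of thousands of targets, but they give no approximation guarantee for the heuristic. The general theory of matrix games does give one: with $\amax=\max_u\alpha_u$, a support of size $O(\epsilon^{-2}\log n)$ suffices for additive error $\epsilon\amax$~\citep{Alt94,LY94}. For arbitrary games, neither the logarithm nor the square can be removed~\citep{KY15}. This leaves the following question.

\smallskip
\emph{When the thresholds are arbitrary, how many pure strategies does the defender need to come within $\epsilon\amax$ of the optimal mixed strategy?}
\smallskip

\subsection{Our Contributions}

We show that in the isolated model the worst-case answer is $\Theta(1/\epsilon)$. Table~\ref{table:compare} compares this with the best earlier bounds that we know.

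\paragraph{Support vs.\ Defending Result.}
For every $d$ we compute a mixed strategy with support at most $d$ and defending result at most
\[
\opt_m(R)+50\amax/d
\]
(Theorem~\ref{thm:main}). The benchmark is the true optimum for the same resource $R$, and the error depends neither on $n$ nor on $\tmax/R$. The algorithm is deterministic and uses $n\cdot\poly(d,\log n)$ arithmetic operations. If $R\ge\tmax$, its defending result is also at most $\opt_f(R-\tmax)+\amax/d$, which gives~\eqref{eq:bai} as $d\to\infty$.

The new ingredient is a halving lemma (Lemma~\ref{lemma:halving}). It replaces any lottery on $2k$ solutions of a knapsack constraint by a lottery on $k$ solutions, and lowers the probability of each item by only $O(1/k)$. Sampling and discrepancy methods select among the given pure strategies. We instead take them apart and assemble new ones from the pieces.

\paragraph{Lower Bounds.}
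An error of $(1/d-1/n)\amax$ is unavoidable even for unit thresholds and values. Moreover, for each fixed $d\ge2$ it is \textsf{NP}-hard to achieve an error below $\amax/d$ against the best strategy with support $d$ (Theorem~\ref{thm:lower}). The error of our algorithm is thus optimal up to a constant factor in both senses.

\paragraph{Resource Sharing and Equal Probabilities.}
The restriction to the isolated model is needed. With resource sharing, for every $d$ there is an instance on which support $d$ forces an error of $\amax/2$ (Lemma~\ref{lemma:sharing}). In the isolated model we can also make the $d$ pure strategies equally likely, at the cost of a factor $O(\log d)$ in the error (Theorem~\ref{thm:uniform}).

\begin{table}[ht]
\centering\small
\caption{Bounds for the isolated model.}
\label{table:compare}
\begin{tabular}{l|c|l}
\toprule
 & Support & Defending result\\
\midrule
\citet{Bai22} & $O(n^2)$ & $\opt_f(R-\tmax)$\\
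Basic LP solution (\textsf{NP}-hard to find) & $n$ & $\opt_m(R)$\\
\citet{Alt94,LY94} & $d$ & $\opt_m(R)+O\big(\sqrt{\log (n)/d}\big)\,\amax$\\
\citet{RR22} & $d\le n$ & $\opt_m(R)+O\big(\sqrt{\log(2n/d)/d}\big)\,\amax$\\
\midrule
Theorem~\ref{thm:main} (upper bound) & $d$ & $\opt_m(R)+50\,\amax/d$\\
Theorem~\ref{thm:lower} (lower bound) & $d$ & $\opt_m(R)+(1/d-1/n)\,\amax$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} defines the model and recalls a rounding lemma. Section~\ref{ssec:mwu} computes a starting strategy, and Section~\ref{ssec:lower} gives the lower bounds. The main theorem is proved in Sections~\ref{ssec:main} and~\ref{ssec:halving}. Resource sharing is treated in Section~\ref{ssec:sharing} and equal probabilities in Section~\ref{sec:uniform}.

\subsection{Other Related Works}

\citet{GA14} bound the support of exact equilibria in security games, and \citet{McC18} optimize over strategies of a prescribed support size. In participatory budgeting, \citet{Aziz24} implement fractional outcomes by lotteries that meet the budget up to one project. Their result also implies~\eqref{eq:bai}, and likewise gives up the largest cost when the budget is a hard constraint.

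With equal values, the isolated model is the electricity division problem of \citet{BRS24}. They observe that $n$ configurations suffice for an optimal schedule, and they approximate the number of bins needed to pack every item $k$ times. In ordinary bin packing, the additive gap of the configuration LP is at most logarithmic~\citep{HR17} and was recently shown to be unbounded~\citep{OAI26,DA26}. These packing results keep every item covered and pay in extra bins, whereas we fix the number of sets and let every item lose a little probability.

Our proofs use several known ideas. Rounding on a forest is due to \citet{LST90}; see also \citet{BD05}. Solving a game by multiplicative weights is due to \citet{FS99}, and \citet{KS19} apply it to combinatorial strategy sets. Repeated halving with geometrically summable errors is standard in discrepancy theory~\citep{LSV86,RR22}. The shift in Phase~C below adapts the linear grouping of \citet{FL81}, with pure strategies in the place of items.

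\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{Bai22}. The targets are the $n$ nodes of an undirected graph $G(V,E)$. Node $u$ has a threshold $\theta_u>0$ and a value $\alpha_u>0$, edge $(u,v)$ has a weight $w_{uv}\ge0$, and the total resource is $R\ge0$. In algorithmic statements all inputs are rational. We write $[k]=\{1,\dots,k\}$ and $\theta(S)=\sum_{u\in S}\theta_u$.

\begin{definition}[Pure Strategy]
A pure strategy is a vector $\mbfr\in\mathbb{R}_{\ge0}^V$ with $\sum_u r_u\le R$. It \emph{defends} node $u$ if $r_u+\sum_{v:(u,v)\in E}w_{uv}r_v\ge\theta_u$.
\end{definition}

\begin{definition}[Mixed Strategy]
A mixed strategy $(D,\mbfp)$ is a finite list $D$ of pure strategies, possibly with repetitions, together with a probability distribution $\mbfp$ on the list. The \emph{defending status} $x_u(D,\mbfp)$ is the probability that $u$ is defended. The \emph{defending result} is
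\[
L_m(D,\mbfp)=\max_{u\in V}\,(1-x_u(D,\mbfp))\,\alpha_u .
\]
Its minimum over all mixed strategies is $\opt_m(R)$, and its minimum subject to $|D|\le d$ is $\opt_m^d(R)$.
\end{definition}

Except in Section~\ref{ssec:sharing}, we work in the \emph{isolated model}, where all edge weights are $0$. Call $S\subseteq V$ \emph{feasible} if $\theta(S)\le R$. The nodes defended by a pure strategy form a feasible set, and every feasible set arises in this way. We therefore identify pure strategies with feasible sets.

\begin{definition}[Fractional Optimum]
In the isolated model, $\opt_f(R)$ is the minimum of $\max_u(1-f_u)\alpha_u$ over all $\mbff\in[0,1]^V$ with $\sum_u\theta_uf_u\le R$.
\end{definition}

The next lemma is a weighted form of the rounding of \citet{LST90}. We include a proof for completeness. The maximum of an empty set of thresholds is taken to be $0$.

\begin{lemma}[Forest Rounding]\label{lemma:forest}
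Let $m_1,\dots,m_g>0$, and let $z_{iu}\in[0,1]$ for $i\in[g]$ and $u\in V$. With $O(ng^2)$ arithmetic operations we can find sets $A_i\subseteq\{u:z_{iu}>0\}$ such that
\begin{align}
\theta(A_i)&\le \sum_{u\in V}\theta_uz_{iu}+\max\{\theta_u:z_{iu}>0\} &&\text{for all } i\in[g],\label{eq:forest-load}\\
\sum_{i:u\in A_i}m_i&\ge \sum_{i\in[g]}m_iz_{iu}-\max_{i\in[g]}m_i &&\text{for all } u\in V.\label{eq:forest-cover}
\end{align}
\end{lemma}
\begin{proof}
Consider the bipartite graph between the indices $[g]$ and the nodes $V$ that has an edge $iu$ whenever $0<z_{iu}<1$. Put $y_{iu}=m_i\theta_uz_{iu}$. If the graph has a cycle, alternately raise and lower $y$ along it at a common rate until some $y_{iu}$ reaches $0$ or $m_i\theta_u$, and update $z$ accordingly. This deletes an edge of the cycle and leaves the integral entries of $z$ unchanged. It preserves the row and column sums of $y$, and hence all the sums $\sum_u\theta_uz_{iu}$ and $\sum_im_iz_{iu}$. Repeat until the graph is a forest.

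Root each tree arbitrarily. Let $A_i$ consist of the nodes with $z_{iu}=1$, together with the parent of $i$ if it has one. An edge is thus rounded up if its upper end is a node, and down if its upper end is an index. At an index, only the parent edge is rounded up, which gives~\eqref{eq:forest-load}. At a node, only the parent edge is rounded down, which gives~\eqref{eq:forest-cover}.

For the running time, insert the nodes of $V$ one at a time and cancel cycles after each insertion. An inserted node of degree at most one never lies on a cycle again, and a forest has at most $g-1$ nodes of $V$ with larger degree. Each insertion therefore causes at most $g$ cancellations, all in a graph with $O(g)$ edges.
\end{proof}

\section{Computation of Strategies}

We first compute a near-optimal mixed strategy whose support is logarithmic in $n$. We then determine how much is lost when the support is reduced to $d$.

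\subsection{A Starting Strategy with Logarithmic Support}\label{ssec:mwu}

We use the knapsack approximation scheme of \citet{IK75}. Given nonnegative profits on $V$ and $\eta\in(0,1]$, it deterministically finds a feasible set with at least $1-\eta$ times the maximum profit, using $n\cdot\poly(1/\eta,\log n)$ arithmetic operations. The following consequence is standard~\citep{FS99}.

\begin{lemma}\label{lemma:mwu}
In the isolated model, for every integer $d\ge1$ we can compute, with $n\cdot\poly(d,\log n)$ arithmetic operations, a mixed strategy with support $K=2d^2\lceil\log_2(2n)\rceil$ and defending result at most $\opt_m(R)+2\amax/d$.
\end{lemma}
\begin{proof}
Let $\eta=1/d$ and $\lambda=\opt_m(R)/\amax$. Define $\ell_u(S)=\alpha_u/\amax$ if $u\notin S$, and $\ell_u(S)=0$ otherwise. Start with weights $\omega_u=1$. In round $t\in[K]$, put $\sigma_u=\omega_u/\sum_v\omega_v$, and let $S_t$ be the output of the knapsack scheme for the profits $\sigma_u\alpha_u/\amax$. Then multiply each $\omega_u$ by $1+\eta\ell_u(S_t)$.

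Under an optimal mixed strategy the expectation of $\sum_u\sigma_u\ell_u(S)$ is at most $\lambda$, so some feasible set attains at most $\lambda$. This sum is the profit left outside $S$, and the total profit is at most $1$. Hence $\sum_u\sigma_u\ell_u(S_t)\le\lambda+\eta$, and each round multiplies the total weight by at most $e^{\eta(\lambda+\eta)}$. Since $\ln(1+a)\ge a-a^2/2$ for $a\ge0$, the final weights satisfy
\[
\eta\sum_{t\in[K]}\ell_u(S_t)-\frac{K\eta^2}{2}\le\ln\omega_u\le\ln n+K\eta(\lambda+\eta).
\]
As $K\ge2\eta^{-2}\ln n$, we get $\frac1K\sum_t\ell_u(S_t)\le\lambda+2\eta$ for every $u$. We output the uniform distribution on $S_1,\dots,S_K$.
\end{proof}

\subsection{Limits of Small Support}\label{ssec:lower}

An error of order $\amax/d$ cannot be avoided. The second part below is obtained by padding the reduction of \citet{Bai22}.

\begin{theorem}\label{thm:lower}
The following hold in the isolated model, even if all values equal $1$.
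\begin{itemize}
\item[(a)] For every $n\ge2$ there is an instance with $n$ nodes and unit thresholds in which $\opt_m(R)=1/n$, $\opt_f(R-\tmax)=2/n$, and $\opt_m^d(R)\ge1/d$ for all $d\ge1$.
\item[(b)] Fix $d\ge2$. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial time algorithm always returns a mixed strategy with $|D|\le d$ and $L_m(D,\mbfp)<\opt_m^d(R)+\amax/d$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $R=n-1$. Every feasible set misses a node, so leaving out a uniformly random node is optimal and $\opt_m(R)=1/n$. The fractional optimum for resource $n-2$ has $f_u=1-2/n$ for all $u$. If $|D|\le d$, then some set has probability at least $1/d$, and a node outside it has expected loss at least $1/d$.

(b) Let positive integers $a_1,\dots,a_s$ with sum $2R$ be an instance of the \textsf{NP}-complete Partition problem. Create nodes with these thresholds, and $d-2$ further nodes with threshold $R$. Then $\theta(V)=dR$. If the integers can be split evenly, then $V$ is a union of $d$ feasible sets, and $\opt_m^d(R)\le1-1/d$.

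Conversely, suppose that some strategy with $|D|\le d$ has defending result below $1$. Its sets cover $V$, so there are exactly $d$ of them, they are disjoint, and each has total threshold $R$. Each further node is alone in its set, and the two remaining sets split the integers evenly. An algorithm as in (b) would thus return a defending result below $1$ exactly on the yes-instances.
\end{proof}

\subsection{A Matching Upper Bound for the Isolated Model}\label{ssec:main}

\begin{theorem}\label{thm:main}
In the isolated model, for every instance and every integer $d\ge1$, there is a mixed strategy $(D,\mbfp)$ using resource $R$ with $|D|\le d$ and
\begin{equation}\label{eq:main}
L_m(D,\mbfp)\le\opt_m(R)+\frac{50\,\amax}{d}.
\end{equation}
If $R\ge\tmax$, it can be chosen to satisfy also
\begin{equation}\label{eq:main-frac}
L_m(D,\mbfp)\le\opt_f(R-\tmax)+\frac{\amax}{d}.
\end{equation}
It can be computed deterministically with $n\cdot\poly(d,\log n)$ arithmetic operations, on numbers whose length is polynomial in $d$ and the input length.
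\end{theorem}

Thus $\lceil50/\epsilon\rceil$ pure strategies give error at most $\epsilon\amax$. By Theorem~\ref{thm:lower}(a), at least $1/(2\epsilon)$ may be needed once $n\ge1/\epsilon$. Whenever the two sides of~\eqref{eq:bai} differ by some $\Delta>0$, any $d>50\amax/\Delta$ gives a defending result strictly below $\opt_f(R-\tmax)$.

The substance of the theorem is~\eqref{eq:main}. It is informative only for $d>50$, and we have not optimized the constant. Inequality~\eqref{eq:main-frac} is a direct consequence of Lemma~\ref{lemma:forest}, and Theorem~\ref{thm:lower}(a) shows that its coefficient $1$ is optimal. We derive~\eqref{eq:main} from the following lemma, which does not involve the values.

\begin{lemma}[Halving]\label{lemma:halving}
In the isolated model, let $k\ge1$ be an integer and let $(D,\mbfp)$ be a mixed strategy with $|D|\le2k$. With $n\cdot\poly(k,\log n)$ arithmetic operations we can compute a mixed strategy $(D',\mbfp')$ for the same resource such that $|D'|\le k$ and
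\[
x_u(D',\mbfp')\ge x_u(D,\mbfp)-24/k\qquad\text{for all }u\in V.
\]
\end{lemma}

\begin{corollary}\label{cor:sparse}
In the isolated model, for every mixed strategy $(D,\mbfp)$ and integer $d\ge1$, we can compute with $n\cdot\poly(|D|,\log n)$ arithmetic operations a mixed strategy $(D',\mbfp')$ with $|D'|\le d$ and $x_u(D',\mbfp')\ge x_u(D,\mbfp)-48/d$ for all $u\in V$.
\end{corollary}
\begin{proof}
Let $s\ge0$ be the least integer with $|D|\le2^sd$. Apply Lemma~\ref{lemma:halving} with $k=2^{t}d$ for $t=s-1,\dots,0$ in turn. Each status drops by at most $\sum_{t\ge0}24/(2^td)=48/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Corollary~\ref{cor:sparse} to the strategy of Lemma~\ref{lemma:mwu}. The expected loss at $u$ grows by at most $48\alpha_u/d$, which proves~\eqref{eq:main}.

Now let $R\ge\tmax$. An optimal fractional solution for $R-\tmax$ is $f_u=\max\{0,1-L/\alpha_u\}$, where $L\ge0$ is the least number for which $\sum_u\theta_uf_u\le R-\tmax$. It can be found by sorting the values. Apply Lemma~\ref{lemma:forest} with $g=d$, $m_i=1/d$ and $z_{iu}=f_u$. The sets $A_i$ are feasible by~\eqref{eq:forest-load}. By~\eqref{eq:forest-cover}, the uniform distribution on them defends $u$ with probability at least $f_u-1/d$, so it satisfies~\eqref{eq:main-frac}. We return the better of the two strategies. The lengths of the numbers are bounded at the end of Section~\ref{ssec:halving}.
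\end{proof}

Corollary~\ref{cor:sparse} also yields an approximate Carath\'eodory theorem that is independent of the dimension. Every point $\mbff$ in the convex hull of the $0/1$ solutions of a knapsack constraint is within $\ell_\infty$-distance $48/d$ of a convex combination of at most $2d$ solutions. To see this, apply the corollary and split each set of probability $p$ into $\lceil pd\rceil$ equally likely copies. Then delete each node $u$ from one copy at a time, for as long as its status exceeds $f_u$.

\subsection{Proof of Lemma~\ref{lemma:halving}}\label{ssec:halving}

\paragraph{Notations.}
Let $\tau=2/k$, and discard the sets of probability $0$. Call a set of $D$ \emph{heavy} if its probability exceeds $\tau$, and \emph{light} otherwise. Heavy sets are copied to the output with their probabilities. Let $S_1,\dots,S_N$ be the light sets, let $p_1,\dots,p_N\in(0,\tau]$ be their probabilities, and put $M=\sum_jp_j$. Then $N\le2k$ and $M\le1$, and there are at most $(1-M)/\tau$ heavy sets. If $N=0$, at most $k/2$ sets remain and we are done. So assume $N\ge1$.

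\subsubsection{Overview}

We would like to collect the light sets into groups of probability about $\tau$, average each group, and round the averages by Lemma~\ref{lemma:forest}. This costs each node only $O(\tau)$ in status, but a rounded set may exceed $R$ by one node. Deleting that node is not safe, because the same node may be in excess in most of the groups.

We make room beforehand. In Phase~A, each light set gives up some of its nodes of largest threshold, subject to a cap of $O(\tau)$ on the probability that any node loses. At most $k/2$ nodes reach the cap, and we call them \emph{critical}. Phase~B averages and rounds only the other nodes, for which enough room has been made. Phase~C puts the critical nodes back. They are few, so we can afford one linear equation for each of them when we reduce the support.

\subsubsection{The Three Phases}

\paragraph{Phase A.}
Start with $B_j=\emptyset$ for all $j\in[N]$ and $b_u=0$ for all $u\in V$. Scan the nodes in order of non-increasing threshold. At node $u$, go through $j=1,\dots,N$. If
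\begin{equation}\label{eq:test}
u\in S_j,\qquad p_j|B_j|<2\tau\qquad\text{and}\qquad b_u<9\tau,
\end{equation}
then add $u$ to $B_j$ and increase $b_u$ by $p_j$. After the scan we have $b_u=\sum_{j:u\in B_j}p_j$. Define
\[
T=\{u\in V:b_u\ge9\tau\},\qquad H_j=(S_j\setminus B_j)\cap T,\qquad F_j=(S_j\setminus B_j)\setminus T.
\]
The critical nodes are those in $T$. Each $S_j$ is the disjoint union of $B_j$, $H_j$ and $F_j$.

\begin{lemma}\label{lemma:phaseA}
After Phase~A, the following hold.
\begin{itemize}
\item[(a)] $b_u\le10\tau$ for every $u\in V$.
\item[(b)] $|T|\le k/2$.
\item[(c)] $p_j\,\theta(B_j)\ge2\tau\,\theta_v$ for every $j\in[N]$ and $v\in F_j$.
\end{itemize}
\end{lemma}
\begin{proof}
The number $b_u$ grows only while it is below $9\tau$, and by at most $\tau$ at a time. This proves (a). In the same way, $p_j|B_j|\le2\tau+p_j$. Since $N\le 2k$ and $\tau=2/k$,
\[
9\tau|T|\le\sum_{u\in V}b_u=\sum_{j\in[N]}p_j|B_j|\le2\tau N+M\le9.
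\]
Hence $|T|\le1/\tau=k/2$, which is (b).

For (c), consider the moment when~\eqref{eq:test} was tested for $v$ and $j$. The first condition held because $v\in S_j$, and the third held because $v\notin T$. As $v\notin B_j$, the second condition failed. So $B_j$ already contained at least $2\tau/p_j$ nodes. All of them were scanned before $v$ and have threshold at least $\theta_v$.
\end{proof}

\paragraph{Phase B.}
Renumber the light sets so that $\theta(H_1)\le\dots\le\theta(H_N)$. Cut $[N]$ from left to right into nonempty groups $G_1,\dots,G_g$ of consecutive indices, closing a group as soon as its probability $m_i=\sum_{j\in G_i}p_j$ exceeds $\tau$. Every group except possibly the last has $m_i>\tau$, and every $p_j$ is at most $\tau$. Therefore
\begin{equation}\label{eq:groups}
0<m_i\le2\tau\quad\text{for all }i\in[g],\qquad\text{and}\qquad g<M/\tau+1.
\end{equation}
Define
\[
h_i=\min_{j\in G_i}\theta(H_j),\qquad z_{iu}=\frac1{m_i}\sum_{j\in G_i:\,u\in F_j}p_j .
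\]
Apply Lemma~\ref{lemma:forest} to these $m_i$ and $z_{iu}$. It returns sets $A_1,\dots,A_g\subseteq V\setminus T$.

\begin{lemma}\label{lemma:phaseB}
We have $\theta(A_i)\le R-h_i$ for every $i\in[g]$. For every $u\in V\setminus T$,
\[
\sum_{i:u\in A_i}m_i\ge\sum_{j:u\in F_j}p_j-2\tau.
\]
\end{lemma}
\begin{proof}
The second claim follows from~\eqref{eq:forest-cover} and~\eqref{eq:groups}. For the first, if $F_j=\emptyset$ for all $j\in G_i$, then $A_i=\emptyset$ and it suffices to note that $h_i\le R$. Otherwise let $v$ be a node of largest threshold with $z_{iv}>0$, and choose $l\in G_i$ with $v\in F_l$. By~\eqref{eq:groups} and Lemma~\ref{lemma:phaseA}(c),
\[
m_i\theta_v\le2\tau\theta_v\le p_l\,\theta(B_l)\le\sum_{j\in G_i}p_j\,\theta(B_j).
\]
Using~\eqref{eq:forest-load} and the feasibility of each $S_j$, we obtain
\begin{align*}
m_i\,\theta(A_i)&\le\sum_{j\in G_i}p_j\,\theta(F_j)+m_i\theta_v
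\le\sum_{j\in G_i}p_j\big(\theta(F_j)+\theta(B_j)\big)\\
&\le\sum_{j\in G_i}p_j\big(R-\theta(H_j)\big)\le m_i(R-h_i).\qedhere
\end{align*}
\end{proof}

\paragraph{Phase C.}
Put $H_0=\emptyset$. Call a pair $(i,j)$ with $i\in[g]$ \emph{admissible} if $0\le j<\min G_i$. For such a pair $\theta(H_j)\le h_i$, so $A_i\cup H_j$ is feasible by Lemma~\ref{lemma:phaseB}. We now distribute the probability of each group over its admissible pairs.

\begin{lemma}\label{lemma:phaseC}
With $\poly(k)$ arithmetic operations we can compute numbers $q_{ij}\ge0$, indexed by the admissible pairs, such that at most $g+|T|$ of them are positive and
\begin{align}
\sum_{j}q_{ij}&=m_i&&\text{for all }i\in[g],\label{eq:q-mass}\\
\sum_{(i,j):\,u\in H_j}q_{ij}&\ge\sum_{j:u\in H_j}p_j-2\tau&&\text{for all }u\in T.\label{eq:q-cover}
\end{align}
\end{lemma}
\begin{proof}
Divide $[0,M)$ into consecutive half-open intervals $J_1,\dots,J_N$ of lengths $p_1,\dots,p_N$, and let $J_0=[-2\tau,0)$. Group $G_i$ occupies an interval $[s_i,s_i+m_i)$. Shift this interval to the left by $2\tau$:
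\[
I_i=[\,s_i-2\tau,\ s_i+m_i-2\tau\,).
\]
Let $q_{ij}$ be the length of $I_i\cap J_j$. Since $m_i\le2\tau$, we have $I_i\subseteq[-2\tau,s_i)$. So only admissible pairs receive a positive value, and~\eqref{eq:q-mass} holds. The intervals $I_i$ partition $[-2\tau,M-2\tau)$, and thus miss a part of $[0,M)$ of length at most $2\tau$. In particular, they miss at most $2\tau$ of the union of the intervals $J_j$ with $u\in H_j$. This is~\eqref{eq:q-cover}.

Now fix the left-hand sides of~\eqref{eq:q-mass} and~\eqref{eq:q-cover} at their present values. This gives $g+|T|$ linear equations with $0/1$ coefficients. While the columns of the positive variables are linearly dependent, move along a dependency, with its sign chosen so that some variable decreases, until the first variable reaches $0$. At the end the columns are independent, so at most $g+|T|$ variables are positive. There are at most $gN=O(k^2)$ steps, each a Gaussian elimination.
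\end{proof}

\subsubsection{The Complete Algorithm}

Algorithm~\ref{alg:halve} collects the three phases.

\begin{algorithm}[ht]
\caption{\textsf{Halve}}
\label{alg:halve}
\textbf{Input}: an integer $k\ge1$ and a mixed strategy $(D,\mbfp)$ with $|D|\le2k$\\
\textbf{Output}: a mixed strategy $(D',\mbfp')$ with $|D'|\le k$
\begin{algorithmic}[1]
\STATE $\tau\gets2/k$; copy the heavy sets and their probabilities to $(D',\mbfp')$
\STATE \textbf{if} there is no light set \textbf{then return} $(D',\mbfp')$
\STATE scan the nodes with rule~\eqref{eq:test} to obtain $T$ and the sets $H_j$, $F_j$ \hfill (Phase A)
\STATE sort the light sets by $\theta(H_j)$ and form the groups $G_1,\dots,G_g$ \hfill (Phase B)
\STATE round the group averages of the sets $F_j$ to $A_1,\dots,A_g$ by Lemma~\ref{lemma:forest}
\STATE compute the numbers $q_{ij}$ of Lemma~\ref{lemma:phaseC} \hfill (Phase C)
\FOR{each admissible pair $(i,j)$ with $q_{ij}>0$}
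\STATE add $A_i\cup H_j$ to $D'$ with probability $q_{ij}$
\ENDFOR
\STATE \textbf{return} $(D',\mbfp')$
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}

Every output set is feasible, since it is heavy or comes from an admissible pair. By~\eqref{eq:q-mass}, the probabilities sum to $(1-M)+\sum_im_i=1$. By~\eqref{eq:groups} and Lemmas~\ref{lemma:phaseA}(b) and~\ref{lemma:phaseC},
\[
|D'|\le\frac{1-M}{\tau}+g+|T|<\frac1\tau+1+\frac k2=k+1.
\]
As $|D'|$ is an integer, $|D'|\le k$.

Fix a node $u$. The heavy sets contribute equally to its old and its new status. The light sets contributed $\xi_u=\sum_{j:u\in S_j}p_j$ to the old one. There are two cases.
\begin{itemize}
\item If $u\notin T$, then $\sum_{j:u\in F_j}p_j=\xi_u-b_u$. By~\eqref{eq:q-mass}, the new sets contain $u$ with total probability $\sum_{i:u\in A_i}m_i$. By Lemma~\ref{lemma:phaseB}, this is at least $\xi_u-b_u-2\tau$.
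\item If $u\in T$, then $\sum_{j:u\in H_j}p_j=\xi_u-b_u$. By~\eqref{eq:q-cover}, the new sets contain $u$ with total probability at least $\xi_u-b_u-2\tau$.
\end{itemize}
By Lemma~\ref{lemma:phaseA}(a), in both cases the status drops by at most $b_u+2\tau\le12\tau=24/k$.

\paragraph{Complexity.}
Phase~A takes $O(n\log n+nk)$ operations and Phase~B takes $O(nk^2)$. Phase~C takes $\poly(k)$, and writing the output takes $O(nk)$. This completes the proof of Lemma~\ref{lemma:halving}.

It remains to bound the lengths of the numbers in Theorem~\ref{thm:main}. Each weight in Lemma~\ref{lemma:mwu} is a power of $1+\alpha_u/(d\amax)$ with exponent at most $K$. Next, suppose that the probabilities given to Algorithm~\ref{alg:halve} have common denominator $Q$. Then $\tau$, the $m_i$ and the initial $q_{ij}$ have common denominator $kQ$. The cancellations in Lemma~\ref{lemma:forest} preserve a common denominator of the numbers $y_{iu}$ and $m_i\theta_u$. In Lemma~\ref{lemma:phaseC} there are $g+|T|\le k$ equations, so by Cramer's rule each dependency can be chosen with integer entries of absolute value at most $k!$. Each step then multiplies the common denominator by at most $k!$. One call of the algorithm therefore adds only $\poly(k)$ to $\log Q$, and all numbers keep polynomial length over the $O(\log K)$ calls.

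\subsection{Small Support with Resource Sharing}\label{ssec:sharing}

When neighbors share resources, the support needed for a fixed error grows at least logarithmically in $n$. Hence~\eqref{eq:main} has no analogue on general networks.

\begin{lemma}\label{lemma:sharing}
For every $d\ge1$ there is an instance with resource sharing, with at most $4^d+2d$ nodes and $\amax=1$, in which $\opt_m(R)\le1/2$ and $\opt_m^d(R)=1$.
\end{lemma}
\begin{proof}
Take $2d$ \emph{hubs} of value $1/2$. For each set $X$ of $d$ hubs, add a \emph{terminal} $t_X$ of value $1$ and join it to the hubs in $X$. All thresholds, all edge weights and $R$ equal $1$. Placing the whole resource on a uniformly random hub defends each terminal with probability $1/2$, so $\opt_m(R)\le1/2$.

A pure strategy defends $t_X$ only if the whole resource lies on $X\cup\{t_X\}$. We mark one hub for each pure strategy that defends some terminal. If the strategy puts positive resource on a hub, we mark such a hub. Otherwise it defends exactly one terminal $t_X$, and we mark any hub of $X$. In both cases, every terminal that the strategy defends is adjacent to the marked hub. Any $d$ pure strategies leave some set $X$ of $d$ hubs unmarked, and none of them defends $t_X$.
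\end{proof}

\section{Mixed Strategies with Equal Probabilities}\label{sec:uniform}

A defender may prefer to draw uniformly from a list of $d$ allocations. The halving lemma gives such a list at the cost of a logarithmic factor, still with no dependence on $n$ or on the thresholds.

\begin{theorem}\label{thm:uniform}
In the isolated model, for every integer $d\ge1$ we can compute, with $n\cdot\poly(d,\log n)$ arithmetic operations, a list of $d$ feasible sets, possibly with repetitions, whose uniform distribution has defending result at most
\[
\opt_m(R)+\frac{50+48\lceil\log_2d\rceil}{d}\,\amax .
\]
\end{theorem}
\begin{proof}
Take the strategy of Theorem~\ref{thm:main} and multiply its probabilities by $d$. We regard the result as a pool of weighted sets. We also keep an output list, initially empty, whose members have weight $1$. The \emph{coverage} of a node is the total weight of the sets containing it, in the pool and the list together. The total weight of all sets will always be $d$.

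To \emph{flush} the pool, move $\lfloor a\rfloor$ copies of each set of weight $a$ to the list, leave weight $a-\lfloor a\rfloor$ in the pool, and delete sets of weight $0$. This changes no coverage. Afterwards each weight in the pool is below $1$, and the total weight $W$ of the pool is an integer.

Flush once, and then perform a round for each $s=\lceil\log_2d\rceil,\dots,1$, stopping early if the pool is empty. At the start of round $s$ the pool has at most $2^s$ sets, so $W\le2^s$. Divide the weights by $W$, apply Lemma~\ref{lemma:halving} with $k=2^{s-1}$, multiply by $W$, and flush. The pool now has at most $2^{s-1}$ sets, and each coverage has dropped by at most $24W/k\le48$.

At the end the pool has at most one set. Its total weight is an integer below $1$, so the pool is empty and the list has exactly $d$ members. Dividing the coverages by $d$ shows that each status has dropped by at most $48\lceil\log_2d\rceil/d$.
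\end{proof}

\section{Conclusion and Future Works}

In the isolated model with arbitrary thresholds, restricting the defender to $d$ pure strategies costs $\Theta(\amax/d)$ in the worst case. For fixed $d$, a strategy meeting this bound can be found with a number of arithmetic operations nearly linear in the number of targets. Three questions remain open. The best constant in~\eqref{eq:main} lies between $1$ and $50$, and we do not know its value. For equally likely pure strategies, a factor $O(\log d)$ separates Theorem~\ref{thm:uniform} from the lower bound. Finally, the networks of Lemma~\ref{lemma:sharing} have large degrees, and it would be interesting to identify the networks on which resource sharing still admits a support bound independent of $n$.

\end{document}
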